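# Identifiability Theory for Cross-Wall Shifts in Through-the-Wall Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent generalization bound for through-the-wall radar (TWR) human activity recognition (HAR) measures a change of wall by a view-dependent discrepancy. However, it is not known which pairs of walls make this discrepancy vanish at every view. In this paper, the question is studied for planar layered walls under perpendicular polarization, with losses and all multiple reflections retained. First, equal attenuation at one frequency and infinitely many views is shown to force equal complex responses at all frequencies and views. Then, a wall without air cavities is proved to be determined by these data up to its mirror image, whatever the number, thicknesses, and materials of its layers. Next, a single cavity is shown to be enough to destroy uniqueness. All ambiguities are classified when the cavity widths have distinct subset sums, and at most four walls then share a response. Without that condition, the classes are finite but can be arbitrarily large. Finally, almost any $6N+1$ views are shown to suffice for all walls with at most $N$ layers.

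## I. Introduction

A TWR recognizer is usually trained behind one wall and deployed behind another. Gao [1] bounded the resulting target risk by a sum whose cross-wall term is proportional to

$$
\mathfrak W^{(\beta)}_{\xi,\xi'}=\big|A_{\rm w}(\omega_c;\beta,\xi)-A_{\rm w}(\omega_c;\beta,\xi')\big|+\big|\tau_{\rm w}(\beta,\xi)-\tau_{\rm w}(\beta,\xi')\big|. \tag{1}
$$

Here, $A_{\rm w}$ is the two-way transmission factor at the carrier $\omega_c$, $\tau_{\rm w}$ is the excess delay, and $\beta$ is the view. The descriptor $\xi$ may encode a layered construction, but its relation to $(A_{\rm w},\tau_{\rm w})$ is left unspecified. At one view, (1) compares only three real numbers, so coincidences are plentiful. A training wall can replace another without any cross-wall charge only if (1) vanishes at *every* view. Which walls have this property?

The closest earlier work concerns inverse scattering on the line. The transmission coefficient does not in general determine a compactly supported potential, even up to translation and reflection, and a sequence of signs must be supplied as well [2], [3]. Uniqueness results use extra structure, such as evenness [2], prior knowledge on a subinterval [4], or different media on the two sides [5]. Piecewise constant media have been recovered from the complex reflection coefficient over a frequency band [6]. Reorderings of binary quarter-wave stacks that preserve transmittance at the design frequency were described in [7]. None of these results decides the present question, in which air lies on both sides and neither symmetry nor any part of the wall is given.

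In this paper, the dependence on the view is used to turn the phases accumulated in different materials into independent variables. Uniqueness then follows from an impedance inversion that works precisely when neither of two materials is air. The ambiguous walls are exact multiple-scattering counterparts of homometric sets [8] and of interleaved strings with equal substring compositions [9]. Their iteration follows the idea of Horowitz's construction of words with equal traces [10].

The contributions are as follows.

1. **Uniqueness for Solid Walls:** Single-frequency attenuation determines every cavity-free layered wall up to mirroring. No phase information, genericity assumption, or prior list of materials is needed.
2. **Classification for Cavity Walls:** For almost all cavity widths, including every wall with one cavity, the only further ambiguity is the reversed arrangement of a wall assembled from identical panels.
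3. **Finite-View Certification:** The number of attenuation values needed to certify zero discrepancy at all views is shown to lie between $3N$ and $6N+1$, and a stability estimate is derived.

Section II sets up the model, and Section III proves the results. Examples and limitations are given in Section IV, followed by the conclusion in Section V.

## II. Cross-Wall Problem Formulation

### A. Layered Wall Model

Lengths are measured in units of $\lambda_c/(2\pi)$, where $\lambda_c$ is the carrier wavelength. A passive nonmagnetic material is identified with its complex contrast $v=\varepsilon_r-1$, which is held constant in frequency. Air has $v=0$.

A *stack* is a finite sequence of layers $(v_l,d_l)$, $1\le l\le N$, with thicknesses $d_l>0$ and with adjacent layers of equal material merged. A *wall* is a nonempty stack whose first and last layers are not air. Its air layers are called *cavities*, and a stack without air layers is *solid*. Concatenation is written as a product. The *mirror image* $\xi^\vee$ lists the layers in reverse order, and $\xi$ is a *palindrome* if $\xi^\vee=\xi$. Let $T_v$ be the total thickness of material $v$, let $\mathbf T=(T_v)$, and let $L=\sum_vT_v$.

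The view is identified with the incidence angle $\beta\in[0,\pi/2)$. The electric field is perpendicular to the plane of incidence, as for a vertically polarized radar moved in azimuth. Define

$$
x=\cos\beta,\qquad n_v=\sqrt{x^2+v},\qquad
\mathbf J_v=\begin{bmatrix}0&1/n_v\\ n_v&0\end{bmatrix},\qquad
\mathbf Q_v=\begin{bmatrix}1&1\\ n_v&-n_v\end{bmatrix}.
$$

With $\nu=\omega/\omega_c$, the characteristic-matrix method [11] gives the one-way transmission coefficient $t$ and the two-way response relative to free space:

$$
\frac1t=\Big[\mathbf Q_0^{-1}\prod_{l=1}^N\exp(j\nu n_{v_l}d_l\mathbf J_{v_l})\,\mathbf Q_0\Big]_{11},\qquad
H_{\rm w}=\big(te^{j\nu xL}\big)^2. \tag{2}
$$

As in [1], write $H_{\rm w}=A_{\rm w}e^{-j\omega\tau_{\rm w}}$. The delay may be extracted from $H_{\rm w}(\cdot\,;\beta,\xi)$ by any fixed rule, such as the group delay at the carrier. Two walls are called **twins** if (1) vanishes for all $\beta$.

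Each exponential in (2) is entire in $x^2+v_l$ and $d_l$. Hence $x/t$ is entire in $x$ and in the layer parameters. At the carrier, the function

$$
\Phi(\xi,x):=|x/t|^2=x^2/|A_{\rm w}| \tag{3}
$$

therefore extends real-analytically to all real $x$ and all values of these parameters.

### B. Formal Transfer Matrices

Let $\mathcal P$ be a finite set of contrasts that contains $0$ and the materials under discussion and is closed under conjugation. Regard the principal roots $n_v$ as functions of large positive $x$. They generate a field $\mathbb F$ over $\mathbb C$, which is closed under differentiation.

Let $\mathcal R$ be the ring of finite $\mathbb F$-linear combinations of formal monomials $z^{\mathbf h}=\prod_vz_v^{h_v}$ with $\mathbf h\in\mathbb R^{\mathcal P}$. It is an integral domain. The involution $*$ sends $z^{\mathbf h}$ to $z^{-\mathbf h}$ and fixes the coefficients.

Put $\mathbf D_l=\operatorname{diag}(1,z_{v_l}^{d_l})$ and define

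$$
\mathbf M_\xi=\prod_{l=1}^N\mathbf Q_{v_l}\mathbf D_l\mathbf Q_{v_l}^{-1}
=\prod_{l=1}^N\Big(\frac{1+z_{v_l}^{d_l}}2\mathbf I+\frac{1-z_{v_l}^{d_l}}2\mathbf J_{v_l}\Big),\qquad
\mathbf K_\xi=\mathbf Q_0^{-1}\mathbf M_\xi\mathbf Q_0=\begin{bmatrix}a&b\\ c&\tilde a\end{bmatrix}.
$$

Both matrices are multiplicative under concatenation. Setting $z_v=1$ deletes material $v$. The substitution $z_v^d=e^{-2j\nu n_vd}$ turns $z^{-\mathbf T/2}a$ into $1/t$. Moreover,

$$
a+\tilde a=\operatorname{tr}\mathbf M,\qquad a-\tilde a=\operatorname{tr}(\mathbf J_0\mathbf M)=xM_{12}+M_{21}/x. \tag{4}
$$

Each layer matrix has equal diagonal entries. Mirroring therefore exchanges $M_{11}$ and $M_{22}$ and preserves the other two entries, so that

$$
\mathbf K_{\xi^\vee}=\begin{bmatrix}a&-c\\-b&\tilde a\end{bmatrix}. \tag{5}
$$

Set $v_0=v_{N+1}=0$, $r_l=(n_{v_l}-n_{v_{l+1}})/(n_{v_l}+n_{v_{l+1}})$, and $C=\prod_{l=0}^N(1+r_l)^{-1}$. Multiplying the adjacent $\mathbf Q$ factors gives

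$$
\mathbf K_\xi=C\begin{bmatrix}1&r_0\\r_0&1\end{bmatrix}\mathbf D_1\begin{bmatrix}1&r_1\\r_1&1\end{bmatrix}\cdots\mathbf D_N\begin{bmatrix}1&r_N\\r_N&1\end{bmatrix}. \tag{6}
$$

Exchanging the two coordinates in (6), and taking determinants, yields

$$
\tilde a=z^{\mathbf T}a^*,\qquad c=z^{\mathbf T}b^*,\qquad a\tilde a-bc=z^{\mathbf T},\qquad bb^*=cc^*=aa^*-1. \tag{7}
$$

For a wall, the entries $a,b,c$ have nonnegative exponents and the nonzero constant terms $C,Cr_N,Cr_0$, respectively. Finally, $a=CF$ with

$$
F=\sum_{I\subseteq\{1,\dots,N\}}\ \prod_{l\in\partial I}r_l\prod_{l\in I}z_{v_l}^{d_l}, \tag{8}
$$

where $l\in\partial I$ means that exactly one of $l,l+1$ lies in $I$. The unique term of largest total degree is $r_0r_Nz^{\mathbf T}$. Also, $C=1/F(1)$, because $\mathbf K=\mathbf I$ when every $z_v=1$. Thus $F$ and $a$ determine each other, and they determine $\mathbf T$, $\tilde a$, and $bc$.

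## III. Identifiability under Cross-Wall Shifts

### A. Unified Criterion for Zero Discrepancy

Two classical arguments, independence of exponentials and minimum-phase factorization, are needed in the following forms.

**Lemma III-A.1.** *The substitution $z_v^d=e^{-2jn_v(x)d}$ is injective on $\mathcal R$.*

*Proof.* For $\mathbf h\ne0$, the algebraic function $g_{\mathbf h}=-2j\sum_vh_vn_v$ is nonconstant. Otherwise, the expansion $n_v=\sum_{m\ge0}\binom{1/2}{m}v^mx^{1-2m}$ would give $\sum_vh_vv^m=0$ for all $m\ge0$, which contradicts the invertibility of a Vandermonde matrix. Hence $g_{\mathbf h}$ has a pole on its compact Riemann surface. There $e^{g_{\mathbf h}}$ has an essential singularity, so it is not algebraic.

Take a nontrivial relation with the fewest terms, and normalize it to $1+\sum_{\mathbf h\ne0}f_{\mathbf h}e^{g_{\mathbf h}}=0$ with $f_{\mathbf h}\in\mathbb F$. Its derivative has fewer terms and must be trivial. Each $f_{\mathbf h}e^{g_{\mathbf h}}$ is then constant, so some $e^{g_{\mathbf h}}$ is algebraic. This is a contradiction. ∎

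**Lemma III-A.2.** *Let $F,F'\in\mathcal R$ have constant term $1$ and nonnegative exponents, and let $E,E'\in\mathcal R$ have nonpositive exponents. Suppose that all four tend to $1$ coefficientwise as $x\to\infty$. If $FE=\lambda z^{\mathbf h}F'E'$ with $\lambda\in\mathbb F$, then $F=F'$.*

*Proof.* Fix a sufficiently large $x$. The unique coefficient of largest modulus occurs at exponent $0$ on the left and at $\mathbf h$ on the right, so $\mathbf h=0$. In the algebra of absolutely summable series, $F'$ and $E$ are inverted by Neumann series. The identity $F/F'=\lambda E'/E$ then has only nonnegative exponents on the left and only nonpositive ones on the right. Thus $F/F'$ equals its constant term $1$. ∎

**Theorem III-A.1.** *For two walls $\xi,\xi'$, the following are equivalent.*

1. *The moduli $|A_{\rm w}(\omega_c;\beta,\cdot)|$ agree at infinitely many views.*
2. *$a_\xi=a_{\xi'}$ in $\mathcal R$.*
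3. *The responses $H_{\rm w}$ agree at all frequencies and views.*
4. *The walls are twins.*

*Furthermore, twins have the same multiset of layers.*

*Proof.* Under 1), the analytic functions (3) agree for all real $x$. Let $F^\dagger$ be obtained from $F$ by conjugating its coefficients and replacing each $z_v$ by $z_{\bar v}^{-1}$. Since $\overline{n_v}=n_{\bar v}$ for large $x$, the function $|1/t|^2$ is the image of $|C|^2FF^\dagger$ times a monomial. Lemma III-A.1 gives

$$
F_\xi F_\xi^\dagger=\lambda z^{\mathbf h}F_{\xi'}F_{\xi'}^\dagger
$$

for some $\lambda$ and $\mathbf h$. Since $r_l=O(x^{-2})$, Lemma III-A.2 applies and proves 2).

Statement 2) gives equality of $\mathbf T$, and hence of $L$ and of $t$ for large $x$ and every $\nu$. Analytic continuation in $x$ proves 3). The implications from 3) to 4) and from 4) to 1) are immediate.

For the last assertion, retain the terms of (8) that involve no variable other than $z_v$. Layers of material $v$ are not adjacent, so these terms sum to

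$$
\prod_{l:\,v_l=v}\big(1+r_{l-1}r_lz_v^{d_l}\big).
$$

Continue the coefficients to a point with $x^2=-v$, avoiding the other branch points. Then $n_v\to0$, so $r_{l-1}\to1$ and $r_l\to-1$. Thus twins have the same product $\prod_{v_l=v}(1-z_v^{d_l})$. Its least positive exponent is the smallest thickness, and successive division recovers the others. ∎

By (5), every wall is a twin of its mirror image. It remains to decide which other reorderings of its layers are twins.

### B. Uniqueness for Solid Walls

**Lemma III-B.1.** *A solid stack is determined by $\mathbf M$.*

*Proof.* The constant terms of $a$ and $c$ give $r_0$. This coefficient vanishes for the empty stack and otherwise identifies the first material. If two nonempty solid stacks have equal matrices, cancel the thinner of their first layers from both, and use induction on the total number of layers. ∎

The next lemma recovers the matrix entries that transmission does not measure directly.

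**Lemma III-B.2.** *Solid twins made of two materials are equal or mirror images.*

*Proof.* Let the contrasts be $v\ne w$, with $vw\ne0$. Replace $n_v,n_w$ by independent indeterminates $p,q$, and put $\Delta=\mathbf M_\xi-\mathbf M_{\xi'}$. The coefficients of $\Delta_{12}$ and $\Delta_{21}$ are Laurent polynomials in $(p,q)$, homogeneous of degrees $-1$ and $1$. Exchanging the two coordinates of a layer matrix inverts its index $n$. Hence

$$
\Delta_{21}(p,q)=\Delta_{12}(1/p,1/q). \tag{9}
$$

Define $\varphi(p,q)=(wp^2-vq^2)/(w-v)$, so that $\varphi(n_v,n_w)=x^2$. By (4),

$$
\varphi\,\Delta_{12}+\Delta_{21}=0 \tag{10}
$$

at $(p,q)=(n_v(x),n_w(x))$. The left side is homogeneous, and $n_v/n_w$ takes infinitely many values. Therefore, (10) holds identically in $p,q$.

Apply it also at $(1/p,1/q)$ and use (9). Eliminating $\Delta_{21}$ gives

$$
0=\big[1-\varphi(p,q)\varphi(1/p,1/q)\big]\Delta_{12}
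=\frac{vw}{(w-v)^2}\Big(\frac pq-\frac qp\Big)^2\Delta_{12}. \tag{11}
$$

Since $vw\neq0$, both off-diagonal entries of the two matrices agree. Their traces and determinants agree as well, so their diagonal entries are equal or exchanged. Thus $\mathbf M_{\xi'}$ equals $\mathbf M_\xi$ or $\mathbf M_{\xi^\vee}$, and Lemma III-B.1 finishes the proof. ∎

For more materials, let $\xi|_{vw}$ be the stack left after deleting all materials except $v$ and $w$. Parametrize the points of material $v$, in order and by length, by $s\in(-T_v/2,T_v/2)$. Let $f_{vw}(s)+T_w/2$ be the thickness of material $w$ that precedes the point $s$. The finitely many interface points are ignored.

The function $f_{vw}$ is nondecreasing, and $f_{vv}(s)=s$. Given $\mathbf T$, the function $f_{vw}$ and the stack $\xi|_{vw}$ determine each other. Mirroring replaces $f_{vw}(s)$ by $-f_{vw}(-s)$. The depth of the point $s$, measured from the midplane of $\xi$, is

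$$
y_v(s)=\sum_wf_{vw}(s). \tag{12}
$$

In particular, a stack is determined by its restrictions to pairs, as is well known for words.

If $\xi,\xi'$ are solid twins, so are their restrictions. Suppose that $\xi|_{vw}$ is not a palindrome. By Lemma III-B.2, the pair $\{v,w\}$ is then either *kept*, meaning $\xi'|_{vw}=\xi|_{vw}$, or *flipped*, meaning $\xi'|_{vw}=(\xi|_{vw})^\vee$. Palindromic pairs receive neither label.

**Lemma III-B.3.** *A kept pair and a flipped pair cannot share a material.*

*Proof.* Suppose that they share $v$, and let $w,u$ be their other materials. Mirroring $\xi'$ exchanges the labels, so it may be assumed that $\{w,u\}$ is not flipped. Name the materials so that $\{v,w\}$ is flipped and $\{v,u\}$ is kept. Delete all other materials.

Substitute $z_\mu^d=e^{-2\theta_\mu d}$ with arbitrary complex $\theta_\mu$. Up to a scalar common to both walls, $\mathbf M$ becomes the product of the layer matrices $\exp(\theta_\mu d\,\mathbf J_\mu)$. Differentiate once in $\theta_w$ and once in $\theta_u$ at $\theta_w=\theta_u=0$, and write $\theta=\theta_v$ and $T=T_v$.

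The derivative is an integral over a point $s$ of material $w$ and a point $s'$ of material $u$. Its integrand is the matrix of a homogeneous slab of material $v$, with $\mathbf J_w$ and $\mathbf J_u$ inserted at the depths $f_{wv}(s)$ and $f_{uv}(s')$.

Close this slab into a circle of length $T$. Mark the two insertions by $w,u$ and the joined faces by $0$, ordering coincident marks as in the wall. For $\mu\in\{0,w,u\}$, let $\ell_\mu$ be the length of the arc that joins the other two marks and avoids $\mu$. Then

$$
\ell_0=|f_{wv}(s)-f_{uv}(s')|,\qquad \ell_w=T/2\mp f_{uv}(s'), \tag{13}
$$

where the minus sign applies when $s$ precedes $s'$. The restrictions to $\{v,u\}$ and $\{w,u\}$ are unchanged, so $\ell_w$ is the same function for both walls.

For $\mu\in\{0,w,u\}$, direct calculation gives

$$
\mathbf J_\mu=\frac{\mu-v}{2n_vn_\mu}(\mathbf R+\lambda_\mu\mathbf J_v),\qquad
\mathbf R=\begin{bmatrix}0&-1/n_v\\n_v&0\end{bmatrix},\qquad
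\lambda_\mu=1+\frac{2n_v^2}{\mu-v}.
$$

Here, $\mathbf J_v^2=\mathbf I$, $\mathbf R^2=-\mathbf I$, and $\mathbf R\mathbf J_v=-\mathbf J_v\mathbf R$. Consequently, products with an odd number of factors $\mathbf R$ are traceless, and $\mathbf Re^{\theta\ell\mathbf J_v}\mathbf R=-e^{-\theta\ell\mathbf J_v}$. Up to nonzero factors common to both walls, the integrands of the two differentiated traces in (4) are therefore

$$
\lambda_w\lambda_u\cosh\theta T-\cosh\theta(T-2\ell_0), \tag{14}
$$

$$
\lambda_0\lambda_w\lambda_u\sinh\theta T-\sum_{\mu\in\{0,w,u\}}\lambda_\mu\sinh\theta(T-2\ell_\mu). \tag{15}
$$

Let $\delta_\mu(\theta)$ be the difference between the two walls of $\iint\sinh\theta(T-2\ell_\mu)\,ds\,ds'$. It does not depend on $x$, and $\delta_w=0$. Thus (15) gives $\lambda_0\delta_0+\lambda_u\delta_u=0$ for all large $x$. The functions $\lambda_0$ and $\lambda_u$ are affine in $n_v^2$ with constant term $1$, and their slopes differ because $u\ne0$. They are linearly independent, so $\delta_0=0$.

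Together with (14), this shows that $\iint e^{-2\theta\ell_0}$ is the same for both walls for every complex $\theta$. So is $\iint\cos k\ell_0$ for every $k$. Expand the cosine using (13). Flipping $\{v,w\}$ preserves $\int\cos(kf_{wv})$ and negates $\int\sin(kf_{wv})$. Hence

$$
\int\sin\big(kf_{wv}(s)\big)\,ds\ \int\sin\big(kf_{uv}(s')\big)\,ds'=0\qquad\text{for all }k.
$$

One of these entire functions vanishes identically. For the corresponding $f$, the nondecreasing functions $f(s)$ and $-f(-s)$ have the same distribution, so they agree almost everywhere. That pair is palindromic, which is a contradiction. ∎

**Theorem III-B.1.** *Two solid walls have the same carrier attenuation at infinitely many views if and only if they are equal or mirror images. No wall with a cavity is a twin of a solid wall.*

*Proof.* Sufficiency follows from (5). The last assertion and the case of one material follow from equality of $\mathbf T$. For general solid twins, (12) gives $\xi'=\xi$ if no pair is flipped, and $\xi'=\xi^\vee$ if no pair is kept.

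Suppose instead that a flipped pair and a kept pair both exist. By Lemma III-B.3, they are disjoint, and every pair containing one material from each is palindromic. Delete all other materials.

Write the centered contrast profile of $\xi$ as $V=V_1+V_2$, where $V_1$ is carried by the flipped pair and $V_2$ by the kept pair. For $v$ in the flipped pair, every summand of (12) is mirrored in $\xi'$. For $v$ in the kept pair, every summand is unchanged. The profile of $\xi'$ is therefore $V_1(-y)+V_2(y)$.

Substitute $z_v^d=e^{-jkd}$ in (6) and let $x\to\infty$. Since $4x^2r_l\to v_l-v_{l+1}$,

$$
4x^2c\ \longrightarrow\ \sum_{l=0}^N(v_l-v_{l+1})e^{-jk(d_1+\dots+d_l)}=-jk\,e^{-jkL/2}\,\widehat V(k),
$$

where $\widehat V(k)=\int V(y)e^{-jky}dy$. By (7), twins have the same $cc^*$, and hence the same $\widehat V(k)\widehat V(-k)$. Subtracting the expressions for the two profiles gives

$$
\big[\widehat V_1(k)-\widehat V_1(-k)\big]\big[\widehat V_2(k)-\widehat V_2(-k)\big]=0.
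$$

Both factors are entire, so $V_1$ or $V_2$ is even. Its two contrasts are distinct and nonzero, so each of them occupies a symmetric set. The corresponding pair is palindromic, which is a contradiction. ∎

### C. Classification for Cavity Walls

The *skeleton* of a wall is the solid wall obtained by deleting its cavities. Setting $z_0=1$ and applying Theorem III-B.1 shows that twins have equal or mirrored skeletons. Only the positions of the cavities remain to be found.

For a solid wall $S$ of thickness $L$, let $a_{[y,y']}$ denote the entry $a$ of its part between the depths $y$ and $y'$, now measured from the front face. A *joint* is a period of the $L$-periodic extension of its profile. If $S$ is not a palindrome, this extension is nonconstant and has a least period. Then $S=U^k$ for a nonpalindromic panel $U$, and the joints are the multiples of the thickness of $U$.

**Lemma III-C.1.** *If $0<y<y'<L$ and $a_{[0,y]}a_{[y,L]}=a_{[0,y']}a_{[y',L]}$, then $y+y'=L$. Moreover, $S$ is a palindrome or $y$ is a joint.*

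*Proof.* Cut at $y$ and $y'$ to write $S=XZY$. The hypothesis $a_Xa_{ZY}=a_{XZ}a_Y$ expands to

$$
a_Xb_Zc_Y=b_Xc_Za_Y. \tag{16}
$$

Multiply (16) by its image under $*$, use (7), and cancel $b_Zb_Z^*\ne0$. This gives

$$
a_Xa_X^*(a_Ya_Y^*-1)=(a_Xa_X^*-1)a_Ya_Y^*,
$$

so $a_Xa_X^*=a_Ya_Y^*$. Lemma III-A.2 yields $a_X=a_Y$, and Theorem III-B.1 yields $Y\in\{X,X^\vee\}$. In particular, $y+y'=L$.

If $Y=X^\vee$, then (5) and (16) give $b_Z=-c_Z$. By Lemma III-B.1, $Z$ is a palindrome, and so is $S$.

If $Y=X$, the hypothesis gives $a_{ZX}=a_{XZ}$. Hence $ZX=Z^\vee X^\vee$ or $ZX=XZ$. In the first case, $X$, $Z$, and $S$ are palindromes. In the second case, $S=X(ZX)=(ZX)X$ is invariant under a cyclic shift by $y$. ∎

Write a wall as $\xi=X_0G_1X_1\cdots G_mX_m$, with solid leaves $X_i$ and cavities $G_i$ of widths $g_i$. It is called *modular* if all its leaves are powers of one solid panel $U$. Define

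$$
\xi^\sharp=X_mG_m\cdots X_1G_1X_0,
$$

in which the order of the leaves is reversed but no leaf is turned around.

**Theorem III-C.1.** *If $\xi$ is modular, then $\xi^\sharp$ is a twin of $\xi$. Conversely, let $\xi$ be any wall for which the $2^m$ subset sums of $g_1,\dots,g_m$ are distinct. Its twins are exactly $\xi$ and $\xi^\vee$, together with $\xi^\sharp$ and $(\xi^\sharp)^\vee$ when $\xi$ is modular.*

*Proof.* A cavity has the matrix $\mathbf K_{G_i}=\operatorname{diag}(1,\gamma_i)$, where $\gamma_i=z_0^{g_i}$. For a modular wall, $(\xi^\sharp)^\vee$ is obtained from $\xi$ by replacing every $U$ by $U^\vee$. By (5), this replacement conjugates $\mathbf K_U$ by $\operatorname{diag}(-c_U,b_U)$ over the fraction field of $\mathcal R$. That matrix commutes with every cavity matrix. The whole product is therefore conjugated by a diagonal matrix, and $a$ is unchanged.

For the converse, let $\xi'$ be a twin. After mirroring it if necessary, both walls have the same skeleton $S$, whose thickness is now denoted by $L$. By Theorem III-A.1, they have the same cavity widths. Let $y_i$ and $y_i'$ be the depths in $S$ at which $G_i$ is inserted in $\xi$ and $\xi'$.

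The entry $a$ is affine in each $\gamma_i$, and the products $\prod_{i\in I}\gamma_i$ are distinct monomials. Hence $a_\xi=a_{\xi'}$ remains true when the $\gamma_i$ are independent indeterminates. Any chosen cavities can thus be closed in both walls by setting $\gamma_i=1$.

First, leave only $G_i$ open. The coefficient of $\gamma_i^0$ is $a_{[0,y_i]}a_{[y_i,L]}$, so Lemma III-C.1 gives

$$
|y_i'-L/2|=|y_i-L/2|. \tag{17}
$$

Next, leave two cavities open, with variables $\gamma,\gamma'$ and leaves $X,Z,Y$. Then

$$
a=a_Xa_Za_Y+\gamma\,b_Xc_Za_Y+\gamma'a_Xb_Zc_Y+\gamma\gamma'b_X\tilde a_Zc_Y. \tag{18}
$$

By (7), the product of the first and last coefficients minus the product of the middle two equals $a_Xb_Xa_Yc_Y\,z^{\mathbf T(Z)}$. This combination is unaffected by the order of the two cavities, and its least total degree is the thickness of $Z$. Therefore,

$$
|y_i'-y_k'|=|y_i-y_k|\qquad\text{for all }i,k. \tag{19}
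$$

Equations (17) and (19) show that all products $(y_i-L/2)(y_k-L/2)$ are preserved. Thus either $y_i'=y_i$ for all $i$, or $y_i'=L-y_i$ for all $i$. The first alternative gives $\xi'=\xi$. The second gives $\xi'=\xi^\vee$ if $S$ is a palindrome.

It remains to treat the second alternative when $S$ is not a palindrome and some cavity is off-center. Let $U$ be the panel of least period of $S$. By Lemma III-C.1, every off-center cavity lies at a joint.

Suppose that there is also a central cavity. Leave it open together with one off-center cavity, which lies at a joint $y<L/2$ in one wall and at $L-y$ in the other. Compare the first coefficients in (18) and cancel $a_{[0,y]}=a_{[L-y,L]}$. This gives

$$
a_{[y,L/2]}\,a_{[L/2,L]}=a_{[0,L/2]}\,a_{[L/2,L-y]}.
$$

The parts $[y,L]$ and $[0,L-y]$ are the same power of $U$, cut here at the depths $L/2-y$ and $L/2$. This power is not a palindrome. By Lemma III-C.1, $L/2-y$ is a multiple of the thickness of $U$, so $L/2$ is a joint as well.

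All cavities therefore lie at joints. Hence $\xi$ is modular and $\xi'=\xi^\sharp$. ∎

The condition on the widths cannot be dropped.

**Theorem III-C.2.** *For every $k\ge1$, there are $2^{k+1}$ distinct mutual twins with $(5\cdot3^k-1)/2$ layers.*

*Proof.* Start with $\{U,U^\vee\}$, where $U$ is a solid two-layer panel. At each stage, choose a cavity $G$ of a new width $g$, and replace every wall $X$ by the two walls $XXGX$ and $XGXX$. Matrix multiplication gives

$$
a_{XXGX}=a_{XGXX}=a_X(a_X^2+b_Xc_X)+z_0^{g}(a_X+\tilde a_X)b_Xc_X. \tag{20}
$$

Twins have the same $a$, $\tilde a$, and $bc$, so all walls of each stage are twins. They are distinct, because the position of the unique cavity of width $g$ reveals the last choice, and the shorter side of that cavity is $X$. The number of layers starts at $2$ and obeys $N\mapsto3N+1$. ∎

### D. Feature Shift and Finite-View Certification

The discrepancy (1) enters [1] as an upper bound, up to a constant, on a transport term. This term is the largest class-conditional $1$-Wasserstein distance between the clutter- and noise-free features behind the two walls. The twin relation also governs that distance itself.

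**Corollary III-D.1.** *In the echo model of [1], twins have zero cross-wall transport for every subject, view, and representation. Conversely, suppose that the sampled range kernel has a constant sum $\sum_i\chi_u(i\Delta_\tau-\tau)$ over all occurring delays $\tau$. If two walls are not twins, their Doppler-time map (DTM) transport is positive at all but finitely many of the views where the ideal DTM of some activity is not almost surely zero.*

*Proof.* The ideal echo depends on the wall only through $A_{\rm w}$ and $\tau_{\rm w}$, which proves the first claim. Under the kernel assumption, the range-collapsed echo is $A_{\rm w}e^{-j\omega_c\tau_{\rm w}}$ times a wall-independent signal. The DTM is thus $|A_{\rm w}|^2\mathbf X$ for a wall-independent random array $\mathbf X$. The Wasserstein distance between the two laws equals

$$
\big||A_{\rm w}|^2-|A_{\rm w}'|^2\big|\;\mathbb E\|\mathbf X\|_F,
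$$

as the coupling through $\mathbf X$ and the test function $\|\cdot\|_F$ show. Now apply Theorem III-A.1. ∎

The kernel assumption holds, for example, for a rectangular pulse whose duration is a multiple of $\Delta_\tau$ and whose matched-filter echo lies inside the range gate.

The next result combines the classification with the dimension count of Sontag [12]. An $N$-layer wall is regarded as a point of $\mathbb R^{3N}$.

**Theorem III-D.1.** *For almost every choice of views $\beta_1,\dots,\beta_{6N+1}$, any two walls with at most $N$ layers and equal $|A_{\rm w}|$ at these views are twins. No set of fewer than $3N$ views has this property.*

*Moreover, fix such a choice of $6N+1$ views, and let $\mathcal X\subset\mathbb R^{3N}$ be a compact box of solid $N$-layer walls. There are $B,\alpha>0$ such that*

$$
\min\{\|\xi'-\xi\|_2,\ \|\xi'-\xi^\vee\|_2\}\le B\Big(\max_i\mathfrak W^{(\beta_i)}_{\xi,\xi'}\Big)^{\alpha},\qquad \xi,\xi'\in\mathcal X. \tag{21}
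$$

*Proof.* Represent walls with fewer layers by allowing zero thicknesses, and put $h=\Phi(\xi,x)-\Phi(\xi',x)$. If the walls are not twins, each zero $x_i$ of $h$ has finite order. It therefore satisfies

$$
\partial_x^{m_i}h(x_i)=0\ne\partial_x^{m_i+1}h(x_i)
$$

for some $m_i\ge0$. For fixed $(m_i)$, the implicit function theorem shows that these conditions define a manifold of dimension $6N$ in the variables $(\xi,\xi',x_1,\dots,x_{6N+1})$. The projections of these countably many manifolds to $\mathbb R^{6N+1}$ have measure zero. This proves the first claim.

By Theorem III-B.1, some open set of solid lossy $N$-layer walls contains no two distinct twins. By invariance of domain, this set cannot be mapped continuously and injectively into a Euclidean space of dimension less than $3N$. This proves the second claim.

The Łojasiewicz inequality [13, Theorem 6.4] states that continuous subanalytic functions $f,g$ on a compact subanalytic set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|\le B|f|^\alpha$ for some $B,\alpha>0$. Apply it on $\mathcal X^2$ with $f=\max_i|h(x_i)|$ and with $g$ equal to the left side of (21). The inclusion of zero sets follows from the first claim and Theorem III-B.1. Finally, $|A_{\rm w}|$ is bounded away from zero on $\mathcal X$ at the chosen views. By (3), $f$ is therefore at most a constant times $\max_i\mathfrak W^{(\beta_i)}_{\xi,\xi'}$. ∎

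Estimate (21) is a converse to parameter-space coverage. A solid training wall can make the cross-wall term small at all these views only if its layers are close to those of the target wall or of its mirror image.

## IV. Analytical Examples and Discussions

### A. Analytical Examples

Modeled as layered media, the three wall types tested in [1] have no twins other than their mirror images. For single-layer brick, concrete, and two brick layers in contact, this follows from Theorem III-B.1. For two homogeneous leaves separated by air, it follows from Theorem III-C.1, since $\xi^\sharp=\xi^\vee$ in that case.

Now let $U$ be a brick panel plastered on one face, and let $G$ be an air gap. The seven-layer walls

$$
U\,U\,G\,U\qquad\text{and}\qquad U\,G\,U\,U
$$

are neither equal nor mirror images. By (20), they nevertheless have the same complex transmission at every frequency and view, for any losses and thicknesses. If the gap is filled with any third solid material, however close to air, Theorem III-B.1 makes their attenuations differ at all but finitely many views.

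### B. Discussions

The proofs in Subsections III-A to III-C use passivity only to ensure that $t$ is finite. They therefore apply to the Schrödinger operator $-d^2/dy^2-V$ at energy $x^2$. In particular, among compactly supported real or complex potentials with finitely many steps, one with no interior zero step is determined up to translation and reflection by $|t|$ on any interval of positive energies.

The scope of the results is limited in three respects.

1. When two subset sums of the cavity widths coincide, the classification is incomplete. Twins are still proved to share their layers and, up to mirroring, their skeleton, so every class is finite.
2. Uniqueness is proved for planar walls with finitely many homogeneous layers under perpendicular polarization. Graded walls and parallel polarization are not covered.
3. The results concern exact transmission, the constants in (21) are not explicit, and no measurements are reported. Twins may also reflect differently, which affects the separate clutter residual of [1].

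## V. Conclusion

In this paper, the pairs of layered walls with zero cross-wall discrepancy at every view have been investigated. Single-frequency attenuation has been shown to determine every solid wall up to mirroring. For cavity widths with distinct subset sums, the reversed arrangement of identical panels has been identified as the only additional ambiguity, and arbitrarily large classes have been constructed without that condition. The number of views needed to certify zero discrepancy has been shown to grow linearly with the number of layers.
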